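\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Assumption}[Thm]{Assumption}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\al}{\alpha}
\newcommand{\gam}{\gamma}
\newcommand{\ep}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\p}{\partial}
\newcommand{\D}{\Delta}
\newcommand{\ts}{\theta^\star}
\newcommand{\tes}{\hat\theta_n}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\cip}{\xrightarrow{p}}
\newcommand{\cil}{\xrightarrow{\mathcal{L}}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\Var}{Var}

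\title[Uniform validity of the bootstrap for L\'evy driven SDE models]
{Uniform validity of the bootstrap for misspecified ergodic L\'evy driven stochastic differential equation models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the blockwise weighted bootstrap for the Gaussian quasi-likelihood estimator of a possibly misspecified ergodic stochastic differential equation, observed at high frequency on $[0,T]$. Uehara proved its consistency at a fixed process whose noise is either Wiener, or pure-jump with all moments. We allow any L\'evy noise with $q$ moments and prove consistency uniformly in the coefficients and the noise, with no lower bound on the asymptotic variance. Uniformity holds above a spatial resolution whose order we determine exactly. Under linear growth conditions, with $q>4$ and $k$ blocks, it is $T^{2/q-1}+\sqrt{k}/T$, and no method can improve the first term. Widening the bootstrap intervals accordingly makes them uniformly valid. For the scale of an Ornstein--Uhlenbeck process, their length has the optimal order at each noise distribution.
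\end{abstract}

\maketitle

\section{Introduction}

Let the data be generated by the scalar equation
\begin{equation}\label{dg}
dX_t=A(X_t)dt+C(X_{t-})dZ_t,
\end{equation}
where
\begin{itemize}
\item $Z$ is a L\'evy process, which may have a Gaussian part, jumps, or both;
\item $X_0$ is independent of $Z$;
\item $X$ is recorded at $t_j=jh_n$, $0\le j\le n$, with $h_n\to0$ and $T_n:=nh_n\to\infty$.
\end{itemize}
The statistician fits the model
\begin{equation}\label{model}
dX_t=a(X_t,\al)dt+c(X_{t-},\gam)dZ_t,
\end{equation}
which need not contain \eqref{dg}. The parameter $\theta=(\gam,\al)$ ranges over a product $\Theta=\Theta_\gam\times\Theta_\al\subset\R^{p_\gam}\times\R^{p_\al}$ of bounded convex domains, and $p=p_\gam+p_\al$.

The Gaussian quasi maximum likelihood estimator (GQMLE) is asymptotically normal under correct specification \cite{Kes97,Mas13} and under misspecification \cite{UchYos11,Ueh19}. Its scale component has rate $\sqrt n$ for a diffusion with correct scale coefficient, and rate $\sqrt{T_n}$ in the other cases treated there. Uehara \cite[Theorem 3.7]{Ueh20} showed that one block bootstrap, with a data-driven rate adjustment, covers four cases: correct or misspecified coefficients, combined with Wiener or pure-jump noise. The jumps must have all moments and Blumenthal--Getoor index below $2$. To our knowledge this is still the most general bootstrap theorem for \eqref{model}. For estimating equations in discrete time see \cite{ChaBos05,GonWhi04,LMS20,NisYam26}.

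Uehara's theorem is pointwise, since \eqref{dg} is fixed while $n\to\infty$. The four cases are not separated, however. Jumps can be small or rare, misspecification can be slight, and the asymptotic variance can be nearly singular. The standardized uniform integrability used to prove uniform validity for independent data \cite{RomSha12} then fails. In fact, adding rare jumps of size one to a diffusion can send the coverage of the usual bootstrap interval to zero (Remark \ref{zero}).

This paper determines what holds uniformly. We compare two laws \emph{at resolution $r$}, meaning that test sets may be enlarged by $r$. Suppose for this summary that $nh_n^2=O(1)$. Let $k_n$ be the number of blocks, let $\kappa\ge2$ be the growth exponent of the quasi-likelihood, and let $Z$ have $q>2\kappa$ moments. Standard models have $\kappa=2$.
\begin{enumerate}
\item The bootstrap is consistent, uniformly in $(A,C,Z)$, at every resolution
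\[
r_n\gg T_n^{\kappa/q-1}+\sqrt{k_n}/T_n
\]
(Theorem \ref{main}). No nondegeneracy of the variance, no condition on jump activity and no assumption on Poisson equations is needed. The same theorem gives ordinary consistency whenever the standard deviation dominates the resolution. This recovers the four cases without a rate adjustment, and covers rates between $\sqrt{T_n}$ and $\sqrt n$.
\item For every $\kappa$ and $q$ the displayed condition is necessary, and its first term is necessary for any method (Theorem \ref{sharp}).
\item Bootstrap intervals widened by $r_n$ are uniformly valid (Corollary \ref{ci}). For the scale of an Ornstein--Uhlenbeck process their length can be made optimal, up to a constant, at each noise distribution (Theorem \ref{length}).
\end{enumerate}

Several ingredients are borrowed. The martingale--coboundary decomposition is that of Gordin and Lif\v sic \cite{GorLif78}; it is a discrete counterpart of the Poisson equations in \cite{UchYos11,Ueh19}. Small offsets in critical values are used against degeneracy in \cite{AndShi13,MieSte23}. The order $T^{1/m}$ for sums with $m$ moments is familiar from strong approximation \cite{KMT76}. Our lower bounds combine the rare-event idea of Bahadur and Savage \cite{BahSav56} with two-point arguments, as in \cite{Low97}.

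We often drop the index $n$. We write $\br{x}=1+|x|$, $v^{\otimes2}=vv^\top$, $\D_jX=X_{t_j}-X_{t_{j-1}}$, $f_{j-1}(\theta)=f(X_{t_{j-1}},\theta)$ and $\mu(f)=\int fd\mu$. The image of a measure $\mu$ under a matrix $L$ is $L\mu$. The Gaussian variance and the L\'evy measure of $Z$ are $\sigma^2$ and $\nu$, and $\nu_\beta=\int|z|^\beta\nu(dz)$. The semigroup of $X$ is $(P_t)$, and $E_x$, $E_\pi$ indicate the initial condition. Constants hidden in $\lesssim$ depend only on \eqref{model} and on the constants in the assumptions.

Section \ref{sec2} defines the estimator and the class of processes. Section \ref{sec3} states the main results, and Section \ref{sec4} applies them to the Ornstein--Uhlenbeck model. The proofs are collected in Section \ref{sec5}.

\section{Gaussian quasi-likelihood estimation and assumptions}\label{sec2}

Put
\begin{align*}
H_{1,j}(\gam)&=-\frac12\Big\{h\log c^2_{j-1}(\gam)+\frac{(\D_jX)^2}{c^2_{j-1}(\gam)}\Big\},\\
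H_{2,j}(\gam,\al)&=\frac{a_{j-1}(\al)\D_jX-\frac h2a^2_{j-1}(\al)}{c^2_{j-1}(\gam)}.
\end{align*}
The stepwise GQMLE $\tes=(\hat\gam_n,\hat\al_n)$ is any measurable choice of
\begin{equation}\label{gqmle}
\hat\gam_n\in\argmax_{\gam\in\bar\Theta_\gam}\sum_{j=1}^nH_{1,j}(\gam),\qquad
\hat\al_n\in\argmax_{\al\in\bar\Theta_\al}\sum_{j=1}^nH_{2,j}(\hat\gam_n,\al).
\end{equation}
This is the estimator of \cite{Ueh20}; we have only rescaled the first criterion and removed a term free of $\al$ from the second. The quasi-score is $\psi_j=(\p_\gam H_{1,j},\p_\al H_{2,j})$. With $\pi$ the invariant law of $X$, the limiting criteria are
\[
\HH_1(\gam)=-\tfrac12\pi\big(\log c^2+C^2/c^2\big),\qquad
\HH_2(\gam,\al)=\pi\big((aA-a^2/2)/c^2\big).
\]

Fix constants $K\ge1$, $\kappa\ge2$ and $q>2\kappa$.

\begin{Assumption}\label{Aid}
There is $\ts=(\gam^\star,\al^\star)\in\Theta$, at distance at least $1/K$ from the boundary, such that on $\bar\Theta$
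\[
\HH_1(\gam)-\HH_1(\gam^\star)\le-|\gam-\gam^\star|^2/K,\qquad
\HH_2(\gam^\star,\al)-\HH_2(\ts)\le-|\al-\al^\star|^2/K.
\]
\end{Assumption}

\begin{Assumption}\label{Asm}
\begin{enumerate}
\item $A$ and $C$ are twice differentiable, with $|A(0)|+|C(0)|+|A'(x)|+|C'(x)|\le K$ and $|A''(x)|+|C''(x)|\le K\br{x}^{\kappa-1}$.
\item $a$ and $c$ are Borel and $c$ has no zeros. For some integer $N>3+\kappa p/q$ they are $C^N$ in $\theta\in\bar\Theta$, and for $0\le l\le N$,
\[
|\p_\theta^l\log c^2|+|\p_\theta^l(a^2/c^2)|+\br{x}|\p_\theta^l(a/c^2)|+\br{x}^2|\p_\theta^lc^{-2}|\le K\br{x}^\kappa .
\]
\end{enumerate}
\end{Assumption}

\begin{Assumption}\label{Aerg}
We have $\sup_tE|X_t|^q\le K$, and $X$ has an invariant law $\pi$ such that $|P_tf(x)-\pi(f)|\le Ke^{-t/K}\br{x}^{2\kappa}$ for every Borel $f$ with $|f|\le\br{\cdot}^{2\kappa}$.
\end{Assumption}

\begin{Assumption}\label{Anoise}
$E[Z_1]=0$, $\Var[Z_1]=1$ and $\nu_q\le K$.
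\end{Assumption}

Let $\PP$ be the class of all data-generating processes \eqref{dg} satisfying Assumptions \ref{Aid}--\ref{Anoise}. Three comments are in order.
\begin{itemize}
\item Every process satisfying the assumptions of \cite{Ueh20} belongs to such a class, for some $\kappa$ and every large $q$, with $N=4$.
\item We may take $\kappa=2$ if $c$ is bounded away from zero, its $\gam$-derivatives are $O(|c|)$, and $a$ and its $\al$-derivatives grow at most linearly. Then any $q>4$ is allowed.
\item Let $\Gamma$ be the Jacobian of $(\p_\gam\HH_1,\p_\al\HH_2)$ at $\ts$. It is block lower triangular, and its diagonal blocks are at most $-(2/K)I$ by Assumption \ref{Aid}. Hence $\Gamma$ and $\Gamma^{-1}$ are bounded on $\PP$.
\end{itemize}

The long-run covariance of the score at step $h_n$, and the corresponding sandwich matrix, are
\[
\Sigma_n=\lim_{J\to\infty}\frac1{Jh_n}\Var_\pi\Big[\sum_{j=1}^J\psi_j(\ts)\Big],\qquad
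V_n=\Gamma^{-1}\Sigma_n(\Gamma^{-1})^\top .
\]
The limit exists by Lemma \ref{dec}. These matrices may be singular, and their eigenvalues may tend to zero at different speeds.

\section{Main results}\label{sec3}

\subsection{Convergence rate and resolution}

We measure the distance from a diffusion with correct scale coefficient by
\[
\rho_n^0=\min\Big\{1,\ \sqrt{h_n}+\sup_x\frac{|C^2(x)-c^2(x,\gam^\star)|}{\br{x}^2}+\nu_4^{1/2}+\nu_{2q/\kappa}^{\kappa/q}\Big\}.
\]
For $\rho_n\in[\rho_n^0,1]$ put $D_n=\mathrm{diag}(\rho_nI_{p_\gam},I_{p_\al})$. The choice $\rho_n=1$ is always allowed. The choice $\rho_n=\sqrt{h_n}$ is allowed when $Z$ is a Wiener process and the scale is correctly specified. The number $\rho_n$ enters only the analysis; the bootstrap does not use it.

For probability measures $\mu,\mu'$ on a Euclidean space and $r\ge0$, define
\[
d_r(\mu,\mu')=\sup_U\max\{\mu(U)-\mu'(U^r),\ \mu'(U)-\mu(U^r)\}.
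\]
Here $U$ ranges over closed convex sets and $U^r$ is the closed $r$-neighborhood of $U$. The quantity $d_r$ is nonincreasing in $r$, does not increase under a matrix with orthonormal rows, and satisfies
\begin{equation}\label{tri}
d_{r+r'}(\mu,\mu'')\le d_r(\mu,\mu')+d_{r'}(\mu',\mu'').
\end{equation}
The distance $d_0$ dominates the Kolmogorov distance and is invariant under invertible linear maps.

\subsection{Bootstrap Gaussian quasi-maximum likelihood estimator}

The blocks are $B_i=\{j:(i-1)n/k_n<j\le in/k_n\}$, $1\le i\le k_n$.

\begin{Assumption}\label{Aw}
$k_n\to\infty$ and $k_n\le T_n$. The weights $w_1,w_2,\dots$ are i.i.d., independent of $X$, with mean one and variance one.
\end{Assumption}

The bootstrap estimator $\tes^\B=(\hat\gam_n^\B,\hat\al_n^\B)$ is given by \eqref{gqmle} with $\sum_j$ replaced by $\sum_iw_i\sum_{j\in B_i}$. Its second step uses $\hat\gam_n^\B$, whereas \cite{Ueh20} uses $\hat\gam_n$. This change lets us compare $\tes^\B-\tes$ directly with $\tes-\ts$. Put $\bar w=n^{-1}\sum_iw_i|B_i|$ and
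\begin{gather*}
\mu_n=\mathcal L\big(D_n^{-1}(\tes-\ts)\big),\qquad
\mu_n^\B=\mathcal L\big(D_n^{-1}(\tes^\B-\tes)\,\big|\,X\big),\\
\Phi_n=N\big(0,\,T_n^{-1}D_n^{-1}V_nD_n^{-1}\big),\qquad
\ep_n=T_n^{\kappa/q-1}+\frac{\sqrt{k_n}}{T_n}+\frac{h_n}{\rho_n}.
\end{gather*}
The symbols $O_p$ and $o_p$ refer to the joint law of the data and the weights.

\begin{Thm}\label{main}
Suppose that Assumption \ref{Aw} holds. For each $n$, let the data come from an arbitrary member of $\PP$, which may change with $n$, and let $\rho_n\in[\rho_n^0,1]$.
\begin{enumerate}
\item With probability tending to one, $\tes$ and $\tes^\B$ lie in $\Theta$. There are martingale differences $M_1,\dots,M_{k_n}$, not depending on the weights, such that
\begin{align*}
D_n^{-1}\Gamma(\tes-\ts)&=-\frac1{T_n}\sum_iM_i+O_p(\ep_n),\\
D_n^{-1}\Gamma(\tes^\B-\tes)&=-\frac1{T_n}\sum_i\Big(\frac{w_i}{\bar w}-1\Big)M_i+O_p(\ep_n).
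\end{align*}
\item If $r_n/\ep_n\to\infty$, then $d_{r_n}(\mu,\mu')\cip0$ for all $\mu,\mu'\in\{\mu_n,\mu_n^\B,\Phi_n\}$.
\item Let $\Pi_n$ be nonrandom matrices with orthonormal rows, and let $s_n^2$ be the smallest eigenvalue of the covariance matrix of $\Pi_n\Phi_n$. If $s_n/\ep_n\to\infty$, then $d_0(\Pi_n\mu,\Pi_n\mu')\cip0$ for the same $\mu,\mu'$.
\end{enumerate}
In particular, for $\rho_n=1$ and $r_n/\ep_n\to\infty$,
\begin{equation}\label{unif}
\sup_{\PP}E\big[d_{r_n}(\mu_n^\B,\mu_n)\big]\to0 .
\end{equation}
\end{Thm}

\begin{Rem}
Fix a member of $\PP$ and let $k_n=o(T_n)$. Then $\sqrt{T_n}\ep_n\to0$ if $\rho_n=1$ and $nh_n^3\to0$, or if $\rho_n=\sqrt{h_n}$ and $nh_n^2\to0$. By (2), if $\sqrt{T_n}D_n^{-1}(\tes-\ts)\cil N(0,V)$, then $D_n^{-1}V_nD_n^{-1}\to V$ and the bootstrap has the same limit. If $V$ is nonsingular, (3) gives
\[
\sup_U\big|P(\tes^\B-\tes\in U\mid X)-P(\tes-\ts\in U)\big|\cip0 .
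\]
This covers the four cases of \cite{Ueh20}, and neither the rate nor $\Gamma$ has to be estimated.
\end{Rem}

\begin{Rem}
Some nondegeneracy is needed at resolution zero even for a fixed process, so it is implicit in the Kolmogorov distance statement of \cite{Ueh20}. Fit $dX_t=\al\,dt+\sqrt\gam\,dZ_t$ to $dX_t=-X_tdt+dW_t$, where $W$ is a Wiener process. Then $\al^\star=0$, and $\hat\al_n=(X_T-X_0)/T$ with probability tending to one. The bootstrap law instead spreads over the scale $\sqrt k/T$; this is the calculation of Section \ref{pfsharp} with $v\equiv1$. Statement \eqref{unif} covers this example.
\end{Rem}

Take $\rho_n=1$, a unit vector $e\in\R^p$ and $u\in(0,1)$. Let $\hat q_n(\cdot)$ be the conditional quantile function of $e^\top(\tes^\B-\tes)$, and set
\[
I_n=\big[e^\top\tes-\hat q_n(1-\tfrac u2)-r_n,\ \ e^\top\tes-\hat q_n(\tfrac u2)+r_n\big].
\]
Write $s_n^2=e^\top V_ne/T_n$, and let $z(\cdot)$ be the standard normal quantile function.

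\begin{Cor}\label{ci}
Suppose that Assumption \ref{Aw} holds and $r_n/\ep_n\to\infty$. Then for every $\eta>0$,
\begin{gather}
\liminf_n\inf_\PP P(e^\top\ts\in I_n)\ge1-u,\label{cov}\\
\liminf_n\inf_\PP P\big(|I_n|\le(2z(1-\tfrac u2)+\eta)s_n+4r_n\big)=1.\label{len}
\end{gather}
The coverage tends to $1-u$ along every sequence with $s_n/r_n\to\infty$. Moreover, there is a constant $L$, depending on $\eta$, such that for $r_n=L\ep_n$ the left sides of \eqref{cov} and \eqref{len} are at least $1-u-\eta$ and $1-\eta$.
\end{Cor}

When $\sqrt{T_n}\ep_n\to0$ we may take $r_n=o(T_n^{-1/2})$. The widening then has no first-order cost wherever the rate is $\sqrt{T_n}$. Choosing $r_n$ requires $\kappa$ and a lower bound on $q$, but not $K$.

\subsection{Sharpness of the resolution}

\begin{Thm}\label{sharp}
Let $nh_n^2=O(1)$ and $\rho_n=1$. For every $\kappa\ge2$ and $q>2\kappa$, there are a model \eqref{model} and a constant $K$ with the following properties.
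\begin{enumerate}
\item If $r_n=O(T_n^{\kappa/q-1})$, then
\[
\liminf_n\ \inf_{\hat\mu}\ \sup_\PP E[d_{r_n}(\hat\mu,\mu_n)]>0,
\]
where $\hat\mu$ ranges over all probability measures computed from the data.
\item Under Assumption \ref{Aw}, \eqref{unif} holds if and only if
\[
\frac{r_n}{T_n^{\kappa/q-1}+\sqrt{k_n}/T_n}\to\infty .
\]
\end{enumerate}
\end{Thm}

Thus the bootstrap attains the best possible resolution exactly when $k_n=O(T_n^{2\kappa/q})$.

\section{Example: the Ornstein--Uhlenbeck model}\label{sec4}

Fix $q>4$ and $K_0>0$. Let $\mathcal O$ consist of the processes
\begin{equation}\label{ou}
dX_t=(\al-X_t)dt+\sqrt\gam\,dZ_t,\qquad X_0=0,\quad|\al|\le1,\quad1\le\gam\le2,
\end{equation}
where $Z$ is \emph{any} L\'evy process with $E[Z_1]=0$, $\Var[Z_1]=1$ and $\nu_q\le K_0$. We fit the same model, with $\Theta_\gam=(1/2,3)$ and $\Theta_\al=(-2,2)$. By Lemma \ref{ouerg}, $\mathcal O\subset\PP$ for $\kappa=2$ and a suitable $K$. Let $\mathcal O_0$ be the subclass with $\al=0$, $\gam=1$ and $\nu_q\le K_0/2$, and put
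\[
\lambda_n=\sqrt{\nu_4/T_n}+T_n^{2/q-1}.
\]

\begin{Thm}\label{length}
\begin{enumerate}
\item Uniformly on $\mathcal O$, the $(\gam,\gam)$ entry of $V_n$ is $\gam^2(\nu_4+2h_n)(1+o(1))$.
\item For every $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. If $I'_n$ are data-based intervals with $\liminf_n\inf_{\mathcal O}P(\gam^\star\in I_n')\ge1-u$, then
\[
\liminf_n\inf_{\mathcal O_0}P(|I_n'|\ge c_\eta\lambda_n)\ge1-2u-\eta .
\]
\end{enumerate}
\end{Thm}

Let $nh_n^2=O(1)$ and $k_n=O(T_n^{4/q})$. By (1), $s_n+\ep_n=O(\lambda_n)$ for the scale parameter. Apply the last part of Corollary \ref{ci} with $u-\eta$ in place of $u$. It gives a uniformly valid interval of level $1-u$, whose length is $O(\lambda_n)$ with asymptotic probability at least $1-\eta$. By (2), for $u<1/2$ this order cannot be improved at any member of $\mathcal O_0$.

\begin{Rem}
Let $nh_n^2\to0$ and $k_n=o(T_n)$. By (1) and Theorem \ref{main}(3) with $\rho_n=\rho_n^0$, the bootstrap for $\hat\gam_n$ is consistent at resolution zero as soon as $\nu_4+h_n\gg T_n^{4/q-1}\nu_q^{4/q}$. This holds for the noises $\delta_nZ_{t/\delta_n^2}$, with $Z$ fixed and any $\delta_n\in(0,1]$. If $Z$ has jumps, these produce every rate between $\sqrt{T_n}$ and $\sqrt n$.
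\end{Rem}

\begin{Rem}\label{zero}
The widening cannot be omitted. Let $nh_n^2\to0$. Under $dX_t=-X_tdt+dW_t$, both endpoints of the unwidened interval are $1+O_p(n^{-1/2})$. Add to $W$ symmetric jumps $\pm1$ with intensity $\eta_n/T_n$, where $\eta_n=(nh_n^2)^{1/4}$. The law of the data changes by at most $\eta_n\to0$ in total variation, while $\gam^\star$ moves by $\eta_n/T_n\gg n^{-1/2}$. The coverage therefore tends to zero.
\end{Rem}

\section{Proofs}\label{sec5}

Put $m=q/\kappa>2$, and assume $h\le1/4$ without loss of generality. Note that $\nu_\beta\le1+K$ for $2\le\beta\le q$, and that $\pi(|x|^q)\le K$ by Fatou's lemma.

\subsection{Auxiliary results for blocked sums}

The inequalities of Burkholder, Kunita \cite[Theorem 4.4.23]{App09} and Gronwall give, for $t\le2$ and $2\le\beta\le q$,
\begin{equation}\label{inc}
E_x|X_t-x|^\beta\lesssim\br{x}^\beta(t^{\beta/2}+t\nu_\beta)\lesssim t\br{x}^\beta .
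\end{equation}
By It\^o's formula,
\begin{align*}
e_1(x)&:=E_x[X_h-x]-hA(x)=\int_0^hE_x[A(X_t)-A(x)]dt,\\
e_2(x)&:=E_x[(X_h-x)^2]-hC^2(x)=\int_0^hE_x\big[2(X_t-x)A(X_t)+C^2(X_t)-C^2(x)\big]dt.
\end{align*}
We have $|E_x[X_t-x]|\lesssim t\br x$, and hence $|E_x[(X_t-x)A(X_t)]|\lesssim t\br x^2$. Expand $A$ and $C^2$ to first order, and then to second order, and use \eqref{inc} with $\beta\le\kappa+2\le q$. This gives
\begin{equation}\label{bias}
|e_i(x)|\lesssim\min\{h^{3/2}\br x^i,\ h^2\br x^{\kappa+i}\},\qquad i=1,2.
\end{equation}
Assumption \ref{Aerg} and the Cauchy--Schwarz inequality for the measure $|P_t(x,\cdot)-\pi|$ give
\begin{equation}\label{erg}
|P_tf(x)-\pi(f)|\lesssim e^{-t/(2K)}\br x^\kappa\qquad\text{if }|f|\le\br\cdot^\kappa .
\end{equation}

Call a sequence $(\phi_j)$ \emph{quadratic} if
\[
\phi_j=hf_0(X_{t_{j-1}})+f_1(X_{t_{j-1}})\D_jX+f_2(X_{t_{j-1}})(\D_jX)^2,\qquad|f_i(x)|\lesssim\br x^{\kappa-i},
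\]
and put $\bar\phi=f_0+f_1A+f_2C^2$. All $\theta$-derivatives of $H_{1,j}$ and $H_{2,j}$ of order at most $N$ are quadratic.

\begin{Lem}\label{mom}
A quadratic sequence satisfies $|E_\pi\phi_1-h\pi(\bar\phi)|\lesssim h^2$ and
\begin{equation}\label{basic}
|E_x\phi_1|\lesssim h\br x^\kappa,\qquad E_x\Big|\sum_{j\le J}\phi_j\Big|^m\lesssim\br x^q\quad\text{for }Jh\le2.
\end{equation}
The sequence $\phi_j=D^{-1}\psi_j(\ts)$ also satisfies \eqref{basic}, and for it $|E_\pi\phi_1|\lesssim h^2/\rho$.
\end{Lem}

\begin{proof}
We have $E_x\phi_1=h\bar\phi(x)+(f_1e_1+f_2e_2)(x)$. By \eqref{bias}, the last term is $\lesssim\min\{h^{3/2}\br x^\kappa,h^2\br x^{2\kappa}\}$. This proves both bounds on means. By Jensen's inequality, the sum of the conditional means of $\phi_1,\dots,\phi_J$ has $m$-th moment $\lesssim\br x^q$.

For the rest we use Rosenthal's inequality for martingale differences $(y_j)$ \cite[Theorem 2.12]{HalHey80}:
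\[
E\Big|\sum y_j\Big|^m\lesssim E\Big(\sum E[|y_j|^2\mid\text{past}]\Big)^{m/2}+\sum E|y_j|^m .
\]
By \eqref{inc} and Jensen's inequality, the right side is $\lesssim\br x^q$ for the conditionally centered terms $f_1\D_jX$. For the conditionally centered terms $f_2(\D_jX)^2$, since $2m\le q$, it is
\begin{equation}\label{ros}
\lesssim\big\{(h+\nu_4)^{m/2}+h^{m-1}+\nu_{2m}\big\}\br x^q .
\end{equation}
This proves \eqref{basic}.

For $\psi_j(\ts)$ we have $\pi(\bar\psi)=0$, because $\ts$ is an interior maximizer. Hence $|E_\pi\psi_1(\ts)|\lesssim h^2$. It remains to check \eqref{basic} for the rescaled $\gam$-component when $\rho<1$. For that component $\bar\psi=-\frac12(\p_\gam c^{-2})(C^2-c^2)$, so $|\bar\psi|\lesssim\rho\br\cdot^\kappa$. Also $h^{3/2}\le\rho h$, and the braces in \eqref{ros} are $\lesssim\rho^m$. Thus each bound gains the required power of $\rho$.
\end{proof}

Every block has at least $\lfloor1/h\rfloor$ indices. Cut it into runs of $\lfloor1/h\rfloor$ consecutive indices, the last run absorbing the remainder, and call these runs \emph{cells}. Their time endpoints $0=\tau_0<\tau_1<\cdots$ satisfy $1/2\le\tau_l-\tau_{l-1}\le2$, so there are at most $2T$ cells.

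From now on $(w_i)$ denotes either the bootstrap weights or $w_i\equiv1$.

\begin{Lem}\label{dec}
Let $(\phi_j)$ be one of the sequences in Lemma \ref{mom}, and put $b=E_\pi\phi_1/h$. There is a function $g$ with $|g|\lesssim\br\cdot^\kappa$ such that
\[
\xi_j=\phi_j-hb+g(X_{t_j})-g(X_{t_{j-1}})
\]
are martingale differences and $E_x|\sum_{j\le J}\xi_j|^m\lesssim\br x^q$ for $Jh\le2$. Moreover,
\begin{equation}\label{lrv}
\lim_{J\to\infty}(Jh)^{-1}\Var_\pi\Big[\sum_{j\le J}\phi_j\Big]=h^{-1}E_\pi[\xi_1^{\otimes2}].
\end{equation}
With $M_i=\sum_{j\in B_i}\xi_j$, we have $\sum_iw_iM_i=O_p(\sqrt T)$ and
\begin{equation}\label{wsum}
\frac1T\sum_iw_i\sum_{j\in B_i}\phi_j=\bar wb+\frac1T\sum_iw_iM_i+O_p\Big(\frac{\sqrt k}T\Big).
\end{equation}
\end{Lem}

\begin{proof}
Set $g(x)=\sum_{j\ge1}(E_x\phi_j-hb)$. By \eqref{erg} and \eqref{basic}, the $j$-th term is $\lesssim he^{-t_{j-1}/(2K)}\br x^\kappa$. Hence $|g|\lesssim\br\cdot^\kappa$ and $g(x)-P_hg(x)=E_x\phi_1-hb$, which is the martingale property. The terms in $g$ telescope, so the moment bound and \eqref{lrv} follow.

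Orthogonality over cells gives $E|\sum_iw_iM_i|^2\lesssim T$. Finally, let $\delta_i$ be the increment of $g(X)$ over the $i$-th block. Then $\sum_i\delta_i=g(X_T)-g(X_0)=O_p(1)$ and $E|\sum_i(w_i-1)\delta_i|^2\le\sum_iE|\delta_i|^2\lesssim k$. This proves \eqref{wsum}.
\end{proof}

In what follows, $\xi_j$ and $M_i$ belong to $\phi_j=D^{-1}\psi_j(\ts)$, and $\tilde\Sigma=D^{-1}\Sigma_nD^{-1}$. The next lemma is the central step. It needs no lower bound on $\tilde\Sigma$.

\begin{Lem}\label{clt}
Let $R_n/T^{\kappa/q}\to\infty$, $\Omega=T\tilde\Sigma+R^2I$ and $Y_i=\Omega^{-1/2}M_i$. Suppose that $\Lambda_n:=\Omega^{-1/2}T\tilde\Sigma\,\Omega^{-1/2}$ converges to a matrix $\Lambda$. Then
\[
\sum_iY_i\cil N(0,\Lambda),\qquad\sum_iY_i^{\otimes2}\cip\Lambda,\qquad\max_i|Y_i|\cip0 .
\]
\end{Lem}

\begin{proof}
It suffices to treat $e^\top Y_i$ for a fixed unit vector $e$. Let $y_l$ be the sum of $e^\top\Omega^{-1/2}\xi_j$ over the $l$-th cell, and put $\omega=T^{\kappa/q}/R\to0$. Since $\|\Omega^{-1/2}\|\le1/R$, Lemma \ref{dec} gives the Lyapunov condition
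\begin{equation}\label{lyap}
\sum_lE|y_l|^m\lesssim TR^{-m}=\omega^m\to0 .
\end{equation}

Write $x_l=X_{\tau_{l-1}}$. By the Markov property, the conditional variance of $y_l$ is $v_l(x_l)$ for a function $v_l$. By Lemma \ref{dec},
\[
0\le v_l\lesssim R^{-2}\br\cdot^{2\kappa},\qquad
\pi(v_l)=\frac{\tau_l-\tau_{l-1}}T\,e^\top\Lambda_ne .
\]
In particular $\sum_l\pi(v_l)\le1$. Put $v_l'(x)=v_l(x)1\{|x|\le T^{1/q}\}$. The bound on $q$-th moments gives
\begin{equation}\label{trunc}
\sum_l\big\{E(v_l-v_l')(x_l)+\pi(v_l-v_l')\big\}\lesssim TR^{-2}T^{(2\kappa-q)/q}=\omega^2 .
\end{equation}
Assumption \ref{Aerg} gives $\sum_lEv_l'(x_l)\le1+O(R^{-2})$. With $\bar v_l=v_l'-\pi(v_l')$, it also gives
\[
\sum_{l'\ge l}\big|E[\bar v_{l'}(x_{l'})\mid x_l]\big|\lesssim R^{-2}\br{x_l}^{2\kappa}.
\]
Hence, for the sum over any set of cells,
\begin{equation}\label{lln}
E\Big(\sum_l\bar v_l(x_l)\Big)^2\lesssim R^{-2}\sum_lE\big[\{v_l'(x_l)+\pi(v_l')\}\br{x_l}^{2\kappa}\big]\lesssim R^{-2}T^{2\kappa/q}=\omega^2 .
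\end{equation}
In the second inequality we used that $\br{x}^{2\kappa}\lesssim T^{2\kappa/q}$ wherever $v_l'(x)\ne0$. From \eqref{trunc} and \eqref{lln},
\begin{equation}\label{cv}
\sum_{l:\tau_l\le tT}v_l(x_l)\cip t\,e^\top\Lambda e,\qquad t\in[0,1].
\end{equation}

We apply the martingale invariance principle \cite[Theorem VIII.3.33]{JacShi03}. Under \eqref{lyap} and \eqref{cv}, it states that $t\mapsto\sum_{\tau_l\le tT}y_l$ converges in law to a Brownian motion with variance $e^\top\Lambda e$, and that $\sum_ly_l^2\cip e^\top\Lambda e$. The first assertion follows.

Let $y_{l-}$ be the sum of the $y_{l'}$, $l'<l$, that lie in the same block as $y_l$. The limit process is continuous, and each block occupies a fraction $O(1/k)\to0$ of $[0,T]$. Therefore $\max_l|y_{l-}|\cip0$ and $\max_i|e^\top Y_i|\cip0$. Finally,
\[
\sum_i(e^\top Y_i)^2=\sum_ly_l^2+2\sum_ly_{l-}y_l .
\]
The last sum is a martingale transform with predictable variation at most $\max_ly_{l-}^2\sum_lv_l(x_l)=o_p(1)$. It is $o_p(1)$ by Lenglart's inequality \cite[Lemma I.3.30]{JacShi03}.
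\end{proof}

The lower bounds need ergodicity that is uniform in the noise. As in \cite{Kul09}, we obtain smoothness from the jump times.

\begin{Lem}\label{ouerg}
Let $\kappa\ge2$ and $q>2\kappa$. The processes \eqref{ou} satisfy Assumption \ref{Aerg} with a constant depending only on $K_0$, $\kappa$ and $q$.
\end{Lem}

\begin{proof}
$P_t(x,\cdot)$ is the law of $e^{-t}x+S_t$, where $S_t=\al(1-e^{-t})+\sqrt\gam\int_0^te^{-s}dZ_s$. Kunita's inequality gives $\sup_tE|S_t|^q\lesssim1$, and the law $\pi$ of $S_\infty$ is invariant.

Let $J=\lfloor t/2\rfloor$. A jump of size $z$ in $(j,j+1]$, $j<J$, occurs at a uniform time $s$ and contributes $\sqrt\gam ze^{-s}$. The density of $e^{-s}$ is $1/y\ge e^j$ on $[e^{-j-1},e^{-j}]$. We may therefore mark these jumps independently, with probability $1-e^{-1}$, so that $e^{-s}$ is uniform on that interval for a marked jump.

Condition on the sizes and the unit intervals of the marked jumps, and on all other jumps. Then $S_t$ is a constant plus a Gaussian variable plus a convergent sum of independent centered uniform variables. Its conditional law is log-concave, with variance $\gtrsim e^{-2J}Q$, where $Q=\sigma^2J+\sum_{\rm marked}z^2$. A log-concave density with variance $v$ is unimodal and bounded by $v^{-1/2}$. A shift by $y$ thus changes it by at most $|y|v^{-1/2}$ in total variation. Consequently
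\[
\|P_t(x,\cdot)-P_t(x',\cdot)\|_{TV}\lesssim e^{-t/2}|x-x'|+P(Q\le1).
\]

Choose $z_0$ with $K_0z_0^{2-q}\le1/2$. Then $\sigma^2+\int_{|z|\le z_0}z^2\nu(dz)\ge1/2$, and so
\[
P(Q\le1)\le eE[e^{-Q}]=\exp\Big(1-J\Big\{\sigma^2+(1-e^{-1})\int(1-e^{-z^2})\nu(dz)\Big\}\Big)\lesssim e^{-c_0t},
\]
with $c_0\in(0,1/2]$ depending only on $z_0$. Hence $\|P_t(x,\cdot)-\pi\|_{TV}\lesssim e^{-c_0t}\br x$. For $|f|\le\br\cdot^{2\kappa}$, a maximal coupling and H\"older's inequality now give
\[
|P_tf(x)-\pi(f)|\lesssim e^{-2\kappa t}|x|^{2\kappa}+(e^{-c_0t}\br x)^{1-2\kappa/q}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $\theta^w$ be the estimator with weights $(w_i)$, so that $\theta^w$ is $\tes$ or $\tes^\B$. Note that $\bar w\cip1$.

\subsubsection{Consistency}
Since $(N-3)m>p$, Sobolev's inequality bounds the $C^3(\bar\Theta)$ norm by the $W^{N,m}(\Theta)$ norm. By Lemma \ref{mom}, the sum of $H_{1,j}$ or of $H_{2,j}$ over one cell therefore has a $C^3$ norm with bounded expectation. Hence the functions
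\[
\HH^w_l=T^{-1}\sum_iw_i\sum_{j\in B_i}H_{l,j},\qquad l=1,2,
\]
have $C^3$ norms $O_p(1)$. By Lemmas \ref{mom} and \ref{dec}, $\HH_l^w-\HH_l\cip0$ at each point. The $\HH_l$ are uniformly Lipschitz, so this convergence is uniform on $\bar\Theta$. Assumption \ref{Aid}, applied first to $\gam$ and then to $\al$, yields $\theta^w-\ts\cip0$. With probability tending to one, $\theta^w$ is thus interior and solves the weighted score equation.

\subsubsection{Stochastic expansion}
Put $\vt^w=D^{-1}(\theta^w-\ts)$, $G=D^{-1}\Gamma D$ and
\[
\GG(\vt)=T^{-1}D^{-1}\sum_iw_i\sum_{j\in B_i}\psi_j(\ts+D\vt).
\]
The $\gam$-component of $\psi_j$ does not depend on $\al$. Each first or second derivative of $\GG$ is therefore a derivative of $\HH_1^w$ or $\HH_2^w$ multiplied by a nonnegative power of $\rho\le1$. For the same reason $G$ and $G^{-1}$ are bounded. With $a_n=T^{-1/2}+h/\rho\to0$, Lemmas \ref{mom} and \ref{dec} give
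\begin{gather*}
\GG(0)=T^{-1}\sum_iw_iM_i+O_p\big(\sqrt k/T+h/\rho\big)=O_p(a_n),\\
\p\GG(0)=\bar wG+O_p(a_n),\qquad\sup_\vt|\p^2\GG(\vt)|=O_p(1).
\end{gather*}
The fluctuation of order $k^{-1/2}$ in $\p\GG(0)$ is the scalar $\bar w$. It therefore does not mix directions with different rates.

By consistency and the $C^3$ bound, $\p\GG=G+o_p(1)$ uniformly on the segment from $0$ to $\vt^w$. Hence $\vt^w=O_p(a_n)$, and Taylor's formula gives $\bar wG\vt^w=-\GG(0)+O_p(a_n^2)$. As $a_n^2\lesssim\ep_n$,
\[
G\vt^w=-\frac1{T\bar w}\sum_iw_iM_i+O_p(\ep_n).
\]
Applying this to both choices of weights proves (1).

\subsubsection{Approximation at resolution $r_n$}
Take $R=T\sqrt{r_n\ep_n}$ in Lemma \ref{clt}. Since $0\le\Lambda_n\le I$, we may argue along subsequences and assume $\Lambda_n\to\Lambda$. The invertible matrix $L_n=-T\Omega^{-1/2}G$ satisfies $\|L_nG^{-1}\|\ep_n\le T\ep_n/R\to0$. By (1) and Lemma \ref{clt},
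\begin{align*}
L_nD^{-1}(\tes-\ts)&=\sum_iY_i+o_p(1),\\
L_nD^{-1}(\tes^\B-\tes)&=\frac1{\bar w}\Big\{\sum_i(w_i-1)Y_i-(\bar w-1)\sum_iY_i\Big\}+o_p(1)\\
&=\sum_i(w_i-1)Y_i+o_p(1).
\end{align*}
Given $X$, the last sum has independent terms and covariance $\sum_iY_i^{\otimes2}\cip\Lambda$. Lindeberg's condition holds in probability, because $\max_i|Y_i|\cip0$ and $E[w_1^2]<\infty$. By Markov's inequality, an $o_p(1)$ term is also conditionally negligible in probability. Hence $L_n\mu$ converges weakly to $N(0,\Lambda)$, in probability, for each $\mu\in\{\mu_n,\mu_n^\B\}$. The same holds for $L_n\Phi_n=N(0,\Lambda_n)$.

Let $\chi_n=(R/T)G^{-1}N(0,I)$. Then $L_n\chi_n=N(0,I-\Lambda_n)$, so $L_n(\mu*\chi_n)$ converges weakly to $N(0,I)$, in probability, for all three choices of $\mu$. Weak convergence to $N(0,I)$ is uniform over convex sets \cite[Sections 2--3]{BhaRao76}. By the linear invariance of $d_0$,
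\[
d_0(\mu*\chi_n,\mu'*\chi_n)\cip0 .
\]
Since $R/T=o(r_n)$, we also have $d_{r_n/2}(\mu,\mu*\chi_n)\le\chi_n(|x|>r_n/2)\to0$. Now (2) follows from \eqref{tri}. The sequence in $\PP$ was arbitrary and $0\le d_r\le1$, so \eqref{unif} follows as well.

\subsubsection{Approximation at resolution zero}
A standard normal law gives mass $O(r)$ to the $r$-neighborhood of the boundary of a convex set, uniformly over such sets \cite[Corollary 3.2]{BhaRao76}. Comparing a convex set with its outer and inner parallel sets, we get
\[
d_0(\Pi_n\mu,\Pi_n\Phi_n)\le d_r(\mu,\Phi_n)+O(r/s_n).
\]
The choice $r=\sqrt{s_n\ep_n}$ and (2) prove (3).\qed

\subsection{Proof of Corollary \ref{ci}}

Let $S=e^\top(\tes-\ts)$ and let $\delta>0$ be small. By Theorem \ref{main}, the event on which $d_{r_n}(\mu_n^\B,\mu_n)$ and $d_{r_n}(\mu_n^\B,\Phi_n)$ are both at most $\delta$ has probability tending to one, uniformly on $\PP$.

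On this event, testing against half-spaces shows that $\hat q_n(1-u/2)+r_n$ is at least the $(1-u/2-\delta)$-quantile of $S$, which is nonrandom. Hence
\[
P\big(S>\hat q_n(1-\tfrac u2)+r_n\big)\le u/2+\delta+o(1).
\]
The lower tail is treated in the same way, and \eqref{cov} follows. Comparison with $\Phi_n$ shows that $\hat q_n(1-u/2)$ and $-\hat q_n(u/2)$ are at most $z(1-u/2+2\delta)s_n+r_n$. This gives \eqref{len}.

If $s_n/r_n\to\infty$, then Theorem \ref{main}(3) gives $S/s_n\cil N(0,1)$ and $\hat q_n(\cdot)/s_n\cip z(\cdot)$ pointwise, so the coverage tends to $1-u$. Finally, suppose that the last assertion fails for every integer $L$. Choose $n_1<n_2<\cdots$ such that one of its two bounds is violated at $n_L$, and put $r_n=L\ep_n$ for $n_L\le n<n_{L+1}$. This contradicts \eqref{cov} or \eqref{len}.\qed

\subsection{Proof of Theorem \ref{sharp}}\label{pfsharp}

\subsubsection{The model}
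Let $v(x)=(1+x^2)^{(\kappa-1)/2}$, $F(x)=\int_0^xv(y)dy$ and
\[
a(x,\al)=\al\sqrt{1+x^2}-\frac{v'(x)}{2v(x)},\qquad c^2(x,\gam)=\gam(1+x^2)^{1-\kappa/2}.
\]
For $\eta\in(0,1)$, consider two processes started at $0$:
\[
\mathsf P_0:\ dX_t=-X_tdt+dW_t,\qquad\mathsf P_1:\ dX_t=-X_tdt+dW_t+dZ_t'.
\]
Here $Z'$ is an independent compound Poisson process with intensity $\eta/T$ and symmetric jumps $\pm z_n$, where $z_n=(T/\eta)^{1/q}$. For large $n$ both have the form \eqref{ou} with $K_0=1$, so Lemma \ref{ouerg} applies.

Up to a constant, $\HH_1(\gam)=-\frac12(\log\gam+\gam^\star/\gam)$ with $\gam^\star=C^2\pi((1+x^2)^{\kappa/2-1})$. Since $\pi$ is symmetric, $\HH_2=-\varpi\al^2/(2\gam)$ up to a function of $\gam$, where $\varpi=\pi((1+x^2)^{\kappa/2})$. Both $\gam^\star$ and $\varpi$ lie in $[1,K_1]$ for some $K_1=K_1(\kappa,q)$. Take $\Theta_\gam=(1/2,K_1+1)$ and $\Theta_\al=(-1,1)$. Then both processes belong to $\PP$ for a constant $K$ free of $\eta$, and $\al^\star=0$.

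Put $\phi_j=v_{j-1}\D_jX+\frac h2v'_{j-1}$. The score equation and Lemma \ref{dec} show that, with probability tending to one,
\begin{equation}\label{alw}
T(\varpi+o_p(1))\,\al^w=\sum_iw_i\sum_{j\in B_i}\phi_j .
\end{equation}
Let $\phi_j^c=\int_{t_{j-1}}^{t_j}\{v(X_{t-})dX_t+\frac12v'(X_t)dt\}$. With $Z'=0$ under $\mathsf P_0$,
\[
\phi^c_j-\phi_j=\int_{t_{j-1}}^{t_j}(v(X_{t-})-v_{j-1})\,d(W+Z')_t+\int_{t_{j-1}}^{t_j}\zeta(X_{t_{j-1}},X_t)dt,
\]
where $\zeta(x,y)=-y(v(y)-v(x))+\frac12(v'(y)-v'(x))$. Taylor's formula and \eqref{inc} give
\[
|E_x\zeta(x,X_t)|+E_x[\zeta(x,X_t)^2]+E_x|v(X_t)-v(x)|^2\lesssim t\br x^{2\kappa}.
\]
The conditional mean and the conditional variance of $\phi_j^c-\phi_j$ are therefore $O(h^2)$ in $L^1$. Since $nh^2=O(1)$, replacing $\phi_j$ by $\phi_j^c$ changes the right side of \eqref{alw} by $O_p(1)$. By It\^o's formula,
\begin{equation}\label{ito}
\phi_j^c=F(X_{t_j})-F(X_{t_{j-1}})-\sum_{t_{j-1}<t\le t_j}\big\{F(X_t)-F(X_{t-})-v(X_{t-})(X_t-X_{t-})\big\}.
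\end{equation}

\subsubsection{Proof of (1)}
By monotonicity we may take $r=LT^{\kappa/q-1}$ with $L>0$ fixed. Under $\mathsf P_0$, \eqref{alw} and \eqref{ito} give $T\hat\al_n=O_p(1)$.

Under $\mathsf P_1$, there is exactly one jump in $[0,T]$ with probability $\eta e^{-\eta}$. The state just before that jump is $O_p(1)$, and so is $X_T$. Since $|F(x)|\sim|x|^\kappa/\kappa$ as $|x|\to\infty$, on this event
\[
|\hat\al_n|=\frac{z_n^\kappa}{\kappa\varpi T}(1+o_p(1))\ge\frac{\eta^{-\kappa/q}}{\kappa K_1}\,T^{\kappa/q-1}(1+o_p(1)).
\]
Fix $\eta$ so small that $\eta^{-\kappa/q}>4L\kappa K_1$. Let $\mu_{n,0}$ and $\mu_{n,1}$ be the laws $\mu_n$ under the two processes, and let $U=\{(\gam,\al):|\al|\le r\}$. Then $\mu_{n,0}(U)\to1$ and $\mu_{n,1}(U^{2r})\le1-\eta e^{-\eta}+o(1)$. By \eqref{tri}, every $\hat\mu$ satisfies
\[
d_r(\hat\mu,\mu_{n,0})+d_r(\hat\mu,\mu_{n,1})\ge\eta e^{-\eta}-o(1).
\]
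As laws of the data, $\mathsf P_1\ge e^{-\eta}\mathsf P_0$. The sum of the two risks is thus at least $\eta e^{-2\eta}-o(1)$.

\subsubsection{Proof of (2)}
Sufficiency follows from Theorem \ref{main}, because $h=O(1/T)$. If the condition fails, then along a subsequence either $r_n=O(T^{\kappa/q-1})$ or $r_n=O(\sqrt k/T)$. In the first case \eqref{unif} fails by (1). In the second we may take $r=L\sqrt k/T$, and we work under $\mathsf P_0$.

Let $\delta_i$ be the increment of $F(X)$ over the $i$-th block, and put $\hat s^2=\sum_i\delta_i^2$. By \eqref{alw} and \eqref{ito},
\[
T(\varpi+o_p(1))\,\hat\al_n^\B=\sum_i(w_i-1)\delta_i+O_p(1).
\]
The block increments of $X$ are centered Gaussian, with variances at least $(1-e^{-1})/2>1/4$ and geometrically decaying covariances. The sum of their squares has variance $O(k)$. As $F'\ge1$, it follows that $\hat s^2\ge k/4$ with probability tending to one. Bounded fourth moments give $\max_i|\delta_i|=o_p(\sqrt k)$.

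Hence $T\varpi(\hat\al_n^\B-\hat\al_n)/\hat s$ is conditionally asymptotically standard normal. With $U$ as above, $\mu_n(U)\to1$, whereas
\[
\mu_n^\B(U^r)\le P\big(|N(0,1)|\le4L\varpi\big)+o_p(1).
\]
So \eqref{unif} fails.\qed

\subsection{Proof of Theorem \ref{length}}

\subsubsection{The variance}
The $\gam$-score is $\{(\D_jX)^2-h\gam\}/(2\gam^2)$, and the corresponding entry of $\Gamma$ is $-1/(2\gam^2)$. The required entry of $V_n$ is thus the long-run variance per unit time of $(\D_jX)^2$. Write $\D_jX=\xi_j'+b_j$, where
\[
\xi_j'=\sqrt\gam\int_{t_{j-1}}^{t_j}e^{s-t_j}dZ_s,\qquad b_j=(1-e^{-h})(\al-X_{t_{j-1}}).
\]
The $\xi_j'$ are i.i.d., and their cumulants give $h^{-1}\Var[(\xi_1')^2]=\gam^2(\nu_4+2h)(1+O(h))$. The martingale differences $2\xi_j'b_j$ have long-run variance $O(h^2)$ per unit time. By \eqref{erg}, so does the sequence $b_j^2$. The triangle inequality for standard deviations proves (1).

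\subsubsection{The lower bound}
Fix a member $\mathsf P_0$ of $\mathcal O_0$. It suffices to find, for all large $n$ uniformly on $\mathcal O_0$, a member $\mathsf P_1$ of $\mathcal O$ whose scale parameter satisfies $\gam_1\ge1+c_\eta\lambda_n$ and whose data law is within $\eta$ of $\mathsf P_0$ in total variation. Indeed, under $\mathsf P_0$ the interval $I_n'$ then contains both $1$ and $\gam_1$ with probability at least $1-2u-\eta-o(1)$.

We obtain $\mathsf P_1$ by adding an independent compound Poisson process $Z'$ to $Z$. This gives \eqref{ou} with $\al=E[Z_1']$ and $\gam_1=1+\Var[Z_1']$. Standardizing the new noise can only decrease its $\nu_q$. Put $f(z)=z^21\{|z|\le T^{1/q}\}$, so that
\begin{equation}\label{nu4}
\nu(f^2)\le\nu_4\le\nu(f^2)+K_0T^{4/q-1}.
\end{equation}

Suppose first that $\nu(f^2)\le T^{4/q-1}$. Then $\lambda_n\lesssim T^{2/q-1}$. Let $Z'$ have intensity $\eta/T$ and symmetric jumps of size $(K_0T/(2\eta))^{1/q}$. The total variation distance is at most $\eta$, the bound $\nu_q\le K_0$ holds, and $\gam_1-1=\eta(K_0/(2\eta))^{2/q}T^{2/q-1}$.

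Suppose next that $\nu(f^2)>T^{4/q-1}$. Let $Z'$ have L\'evy measure $tf\nu$, where $t=\eta/\sqrt{T\nu(f^2)}$. Then $tf\le\eta$, so $\nu_q\le K_0$ holds again. The Cauchy--Schwarz inequality gives $|E[Z_1']|\le\eta/\sqrt T$. Also
\[
\gam_1-1=t\nu(f^2)=\eta\sqrt{\nu(f^2)/T},
\]
which tends to zero uniformly and is $\gtrsim\eta\lambda_n$ by \eqref{nu4}. Under both laws, the data are the same function of the Gaussian part and of the total jump measure on $[0,T]$. That measure is Poisson, with intensity $\nu$ or $(1+tf)\nu$ per unit time. The Kullback--Leibler divergence is therefore at most
\[
T\int\{(1+tf)\log(1+tf)-tf\}d\nu\le Tt^2\nu(f^2)/2=\eta^2/2 .
\]
Pinsker's inequality bounds the total variation distance by $\eta/2$.\qed

\end{document}
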